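# Exact Limits of Cued Retrieval in Extremely Dilute Potts Networks with Many Shared Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modular autoassociator is studied at the level of its local attractors. Each of $M$ modules is quiescent or retrieves one of $D$ features, and has Hebbian connections with a bounded mean number of others. The graph is a Bernoulli random graph with its short cycles broken, or any graph with the same sparseness properties. The number $D$ grows at least as a power of $M$, and $P=D^{2-1/\theta}$ patterns are stored, with $\theta>1$, so that every feature is shared by many patterns. A random fraction of one pattern is held as a cue.

The asymptotic retrieval quality is determined for every $\theta$ outside a countable set. Heat-bath dynamics, with suitably weak noise and a threshold just above $\theta$, comes arbitrarily close in polynomial time to a quality $Q(\theta)$, with vanishing spurious activity. It gets no further in any polynomial time. If two-module activity isles are not too rare in the stored patterns, no procedure in which each module consults $o(M)$ others does better. The optimum $Q^*(\theta)$ over all procedures is then also identified. For Poisson connectivity, $Q$ is given by a threshold-linear recursion and jumps at every rational $\theta$, and regimes with $Q=Q^*$ and with $Q<Q^*$ both occur.

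**Keywords:** Modular network; Potts autoassociator; memory retrieval; feature sharing; metastability.

## 1 Introduction

The association areas of the neocortex are often described as large assemblies of columns, each densely connected within itself and in contact with few of the others (Braitenberg and Schüz 1991; Mountcastle 1997). If each column is an autoassociator, a memory can be represented as a combination of local attractors, or *features*. The number of memories can greatly exceed the number of attractors per column only if features are reused. An active column then evokes many different features in each of its neighbours, and the network has to resolve this ambiguity through a handful of connections.

O'Kane and Treves (1992) found that spurious combinations of features can spoil retrieval in such networks. Fulvi Mari and Treves (1998) showed that sparse and correlated activation alleviates the problem. When each module is reduced to a multi-state unit, one obtains a Potts network, whose capacity and dynamics have been computed by mean-field methods for large connectivity (Kanter 1988; Kropff and Treves 2005; Naim et al. 2018; Basu et al. 2026). Rigorous capacity results exist for related networks of fully interconnected clusters (Gripon and Berrou 2011; Heusel, Löwe and Vermet 2015).

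Retrieval with finitely many neighbours per module and shared features was addressed by Fulvi Mari (2004), the starting point of this work (see also Fulvi Mari 2022). That paper proposed an oscillatory process that alternately spreads and prunes activity, and tested it in simulations. It also identified *activity isles*, parts of a pattern that are disconnected from the rest. Isles missed by the cue bound the retrieval quality by a number $1-f$ that does not depend on the memory load. A mathematical treatment of the dynamics was left open. So was the question of how much of a pattern can be retrieved, by any mechanism, as feature sharing becomes heavy.

Here both questions are answered for a Potts reduction of that model. The setting is a sparse graph without short cycles, a cue that is held during retrieval, $D\ge M^b$ features per module and $P=D^{2-1/\theta}$ patterns. The outcome is governed by the groups of modules that possess more than $\theta$ connections per member, among themselves and with the cue.

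- Heat-bath dynamics with threshold just above $\theta$ retrieves the bounded groups of this kind, and essentially nothing else in polynomial time (Theorem 1). Noise alone does the spreading and pruning, with no oscillation.
- No procedure based on a partial view of the network retrieves more (Theorem 2).
- An unrestricted read-out retrieves the extensive groups as well, and nothing more (Theorem 3).

These statements are exact outside a countable set of loads. The last two assume that two-module isles are not too rare in the stored patterns.

Several ingredients are borrowed. Weighing edges against vertices in this way goes back to the rigid extensions of Shelah and Spencer (1988). Lee et al. (2025) proved that a decomposition by density governs the optimal recovery of a sufficiently dense graph planted in independent noise. That is the closest precedent of Theorem 3, although here the mean degree is bounded and the noise consists of other extended patterns. The recursion for $Q$ is a cued version of the load-balancing recursion of Hajek (1990) and Anantharam and Salez (2016). The lower bound for the dynamics uses the local stationarity method of Liu et al. (2024). They asked whether Glauber dynamics is optimal in planted problems, a question also studied numerically by Angelini and Ricci-Tersenghi (2023).

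Section 2 defines the model and the functions $Q$ and $Q^*$. Section 3.1 estimates the interference among patterns, and Section 3.2 solves the dynamics. Sections 3.3 and 3.4 give the limits of retrieval, and Section 3.5 evaluates them for Poisson connectivity. Conclusions are drawn in Section 4. Two longer arguments are placed in the Appendices.

## 2 Methods

### 2.1 Modular model

The modules are the $M$ vertices of a graph $G=(V,E)$, whose edges are called *channels*. A *state* $x$ assigns to each module either $0$ (quiescence) or a feature in $\{1,\dots,D\}$.

Pattern $p$ is a state $\xi^p$ that is non-zero exactly on a set $S_p$, its *foreground*. Given $G$ and the foregrounds, the features $\xi^p_v$, $v\in S_p$, are independent and uniform. Channel $vw$ stores the Hebbian table
$$N_{vw}(a,a')=\#\{p\le P:\ \xi^p_v=a,\ \xi^p_w=a'\},\qquad a,a'\ge1,$$
with $N_{vw}=0$ if either argument is $0$. All local attractors are taken to be equally deep.

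The pattern to retrieve is $\xi=\xi^1$, with foreground $S=S_1$. The *cue* $C$ contains each module of $S$ independently with probability $\varrho\in(0,1)$. Cued modules are held at their features $\xi_v$.

A module is *correct* if $x_v=\xi_v\ne0$, and *wrong* if $x_v\notin\{0,\xi_v\}$. The *retrieval quality* $q(x)$ is the number of correct modules divided by $|S|$. A channel $vw$ is *bound* if $N_{vw}(x_v,x_w)\ge1$.

The field on feature $a$ of module $v$ is
$$h_v(a)=\sum_{w\sim v}N_{vw}(a,x_w),$$
which is the field-overlap of Fulvi Mari (2004). Initially only the cue is active. Each non-cued module is updated at the times of a Poisson clock of rate one, by the heat-bath rule
$$\Pr(x_v=a)\propto \exp\{\beta(h_v(a)-U)\}\quad(a\ge1),\qquad \Pr(x_v=0)\propto1. \tag{1}$$
This dynamics is reversible with respect to
$$\pi(x)\propto\exp\Big\{\beta\sum_{vw\in E}N_{vw}(x_v,x_w)-\beta U\,\#\{v:x_v\neq0\}\Big\}.$$

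Limits are taken as $M\to\infty$, with
$$D\ge M^b,\qquad P=\lfloor D^{2-\alpha}\rfloor,\qquad \alpha=1/\theta,$$
for fixed $b>0$ and $\theta>1$. Thus $\theta$ covers all load exponents strictly between 1 and 2. "W.h.p." means with probability tending to one.

### 2.2 Architecture

A set of modules *spans* the channels with both ends in it, and *touches* those with at least one end in it. The graph is assumed to satisfy the following condition w.h.p.

**(A1)** The girth tends to infinity and the maximum degree $\Delta$ is $o(\log M)$. For every $\eta>0$ there is $\delta>0$ such that every set $A$ of at most $\delta M$ modules spans at most $(1+\eta)|A|$ channels and touches at most $\eta M$ channels.

By standard first-moment estimates (Bollobás 2001), (A1) holds for the Bernoulli graph of fixed mean degree $s$, once a channel is deleted from each cycle shorter than $\log\log M$. Only $o(M)$ channels are lost in this way.

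Condition (A1) implies that $|E|=O(M)$, and that only $o(M)$ modules lie within a fixed distance of any set of $o(M)$ modules. Use will also be made of the standard fact that at most $(3\Delta)^n$ connected sets of $n$ modules contain a given module.

### 2.3 Pattern statistics

**(A2)** In probability, $|S|/M\to\tau>0$ and the graph induced on $S$ converges locally to a random rooted tree $\mathbb T$. That is, for every $r$, the empirical law of its balls of radius $r$ converges to the law of the ball around the root of $\mathbb T$.

**(A3)** Given $G$, the foregrounds are independent and identically distributed. Uniformly over the channels, the two ends of a channel form a whole connected component of the foreground (a *two-module isle*) with probability at least $D^{-o(1)}$.

These conditions allow the recruitment of adjacent modules to be correlated. The *Poisson case* is that in which $\mathbb T$ is a Galton–Watson tree with Poisson($c$) offspring.

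Independent recruitment with probability $\tau\in(0,1)$ on the Bernoulli graph satisfies (A2) and (A3), and is a Poisson case with $c=s\tau$. The formulae for isles in Fulvi Mari (2004) correspond to the Poisson case with $c=st_1$, where $t_1$ is the probability that a neighbour of a recruited module is recruited.

### 2.4 Self-supporting sets

For disjoint sets $A,K$, let $e(A|K)$ be the number of channels with one end in $A$ and the other in $A\cup K$. Fix $u>1$. A finite set $A\subset S\setminus C$ is *self-supporting at level $u$* if
$$e\big(B\,\big|\,C\cup(A\setminus B)\big)>u|B|\qquad\text{for every non-empty }B\subset A. \tag{2}$$
The connected components of such a set are themselves self-supporting.

The same definition applies on $\mathbb T$, with each vertex cued independently with probability $\varrho$. Let $\mathcal K_u$ be the union of the cue and all self-supporting sets of $\mathbb T$, and define
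$$Q(u)=\Pr(\text{root}\in\mathcal K_u).$$
The function $Q$ is non-increasing. It is right-continuous, because (2) consists of finitely many strict inequalities. Left limits are written $Q(u^-)$.

**Lemma 1.** *In a finite graph, the union of all self-supporting sets is self-supporting, and is the smallest maximizer of $e(A|C)-u|A|$. On $\mathbb T$, every finite $A$ disjoint from $\mathcal K_u$ has $e(A|\mathcal K_u)\le u|A|$.*

*Proof.* An inclusion-minimal maximizer satisfies (2), since removing $B$ lowers its value. If $A_0$ is self-supporting and not contained in $A$, then adding $A_0\setminus A$ to $A$ raises the value, by (2). This proves the first claim.

For the second, let $A_0$ be a finite union of self-supporting sets that contains the neighbours of $A$ in $\mathcal K_u\setminus C$. Consider the finite graph formed by $A$, $A_0$ and their cued neighbours. By the first claim, $A_0$ is a maximizer there, so adding $A$ does not raise the value. ∎

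In the Poisson case $Q$ is explicit. Write $[y]_0^1=\min(1,\max(0,y))$. Starting from $Y_0=0$, let
$$Y_{r+1}\overset{d}{=}\begin{cases}1&\text{with probability }\varrho,\\[2pt] \big[1-u+\sum_{i=1}^{\mathrm{Poi}(c)}Y_r^{(i)}\big]_0^1&\text{otherwise,}\end{cases}\tag{3}$$
where the $Y_r^{(i)}$ are independent copies of $Y_r$. These laws increase to the law of a variable $Y$, and
$$Q(u)=\varrho+(1-\varrho)\Pr\Big(\sum_{i=1}^{\mathrm{Poi}(c)}Y^{(i)}>u\Big). \tag{4}$$

To see this, truncate $\mathbb T$ at depth $r$. For a non-cued vertex $v$, let $m_v$ be the best value of $e(A|C)-u|A|$ in the subtree of $v$ with $v\in A$, minus the best value with $v\notin A$. Optimizing over each child $w$ separately gives
$$m_v=-u+\sum_w y_w,$$
where $y_w=1$ if $w$ is cued and $y_w=[1+m_w]_0^1$ otherwise. By Lemma 1, a non-cued root lies in a self-supporting set of the truncated tree exactly when $m_{\rm root}>0$. Letting $r\to\infty$ gives (4).

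Sets of unbounded size are accounted for by
$$\Psi_M(u)=\frac1{|S|}\max_{A\subset S\setminus C}\big[e(A|C)-u|A|\big].$$
This quantity converges, by the following result of Anantharam and Salez (2016, Theorem 1). The vertices of a finite graph carry *balanced loads* $\ell_v\in[0,\deg v]$ such that, for all $u\ge0$,
$$\sum_v(\ell_v-u)^+=\max_X\big[e(X|\emptyset)-u|X|\big].$$
The empirical law of these loads converges whenever the graphs converge locally to a limit of finite mean degree.

Apply this to the foreground, with each cued module made part of a private clique of $j>2u+1$ vertices. Every maximizer contains all the cliques, so the maximum equals
$$|S|\Psi_M(u)+e(C|\emptyset)+|C|\Big(\tbinom j2-uj\Big).$$
Degrees are uniformly integrable by (A1). Hence $\Psi_M(u)$ converges in probability to a deterministic convex function $\Psi(u)$. Define, using the right derivative,
$$Q^*(u)=\varrho-\Psi'_+(u).$$

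If $A$ comes within $\zeta|S|$ of the maximum at level $u$, then testing $A$ at the levels $u\pm h$ gives
$$\frac{\Psi_M(u)-\Psi_M(u+h)-\zeta}{h}\le\frac{|A|}{|S|}\le\frac{\Psi_M(u-h)-\Psi_M(u)+\zeta}{h}. \tag{5}$$
So the cue and any maximizer together occupy, asymptotically, a fraction of $S$ between $Q^*(u)$ and $Q^*(u^-)$. Lemma 1 and right-continuity then give $Q\le Q^*$.

The next lemma shows that the bounded self-supporting sets are separated from any larger ones by a barrier of extensive width. It is proved in Appendix A.

**Lemma 2.** *Assume (A1) and (A2), and let $1<u'<u$ and $\varepsilon>0$. There is $\delta>0$ such that w.h.p. some set $K$, determined by $(G,S,C)$, satisfies $C\subset K\subset S$, $|K|\le(Q(u')+\varepsilon)|S|$, and*
$$e(A|K)\le u|A|\quad\text{for all }A\subset S\setminus K\text{ with }|A|\le\delta M. \tag{6}$$

## 3 Results

### 3.1 Signal-to-noise analysis

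Fix $\theta<u<U$. Condition on $G$, the foregrounds, $C$ and $\xi$, and let $K$ satisfy $C\subset K\subset S$ and (6).

A *node* is a pair $(v,a)$ of a module and a feature. The nodes $(v,\xi_v)$ with $v\in K$ are called *held*. All other nodes of non-cued modules are *free*. A free node is therefore either a wrong feature or a correct feature outside $K$.

For a set $\Gamma$ of free nodes, let $\mathcal F(\Gamma)$ be the set of pairs of nodes in adjacent modules with one member in $\Gamma$ and the other in $\Gamma$ or held. Let $J(\Gamma)$ be the sum of the table entries of these pairs, and put
$$\omega_0(\Gamma)=D^{\alpha(J(\Gamma)-U|\Gamma|)}.$$

Call $\Gamma$ a *cluster* if the modules that it occupies form a connected set. It may have several nodes in one module. For fixed $r$, let $\Sigma_v(n)$ be the sum of $\omega_0(\Gamma)$ over the clusters of $n$ nodes that occupy $v$ and lie within distance $r$ of $v$.

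**Lemma 3.** *Let $\kappa=\alpha(U-u)/2$. Under (A1), for large $M$,*
$$\mathbb E\,\Sigma_v(n)\le D^{-\kappa n}\qquad\text{for all }v\text{ and }1\le n\le\Delta r+1.$$

*Proof.* Write $J=\sum_pJ_p$, where $J_p$ counts the pairs of $\mathcal F(\Gamma)$ that appear in pattern $p$. Let $A$ be the set of modules whose correct node belongs to $\Gamma$. Then $J_1=e(A|K)\le u|A|$.

For $p\ge2$,
$$D^{\alpha J_p}\le\sum_{F\subset\mathcal F(\Gamma)}D^{\alpha|F|}\,\mathbf 1\{\text{all pairs of }F\text{ appear in }\xi^p\}.$$
A set $F$ that appears in a pattern has at most one node per module. Since the ball of radius $r+1$ around $v$ is a tree, $F$ is a forest. If it has $j\ge1$ pairs, it has at least $j+1$ nodes, and so appears with probability at most $D^{-j-1}$.

Put $m=n(n+\Delta)$, so that $|\mathcal F(\Gamma)|\le m=o(n\log D)$. Then
$$\mathbb E\,D^{\alpha J_p}\le1+\sum_{j\ge1}m^jD^{(\alpha-1)j-1}\le1+2mD^{\alpha-2}.$$
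The patterns are conditionally independent and $P\le D^{2-\alpha}$. The product of these expectations over $p\ge2$ is therefore at most $\exp(2m)=D^{o(n)}$.

There are $D^{o(n)}$ choices for the occupied modules, the number of nodes in each, and the set $A$. The wrong features can be chosen in at most $D^{n-|A|}\le D^{\alpha u(n-|A|)}$ ways. Hence $\mathbb E\,\Sigma_v(n)\le D^{\alpha(u-U)n+o(n)}$, uniformly in $v$ and $n$. ∎

### 3.2 Retrieval dynamics

**Theorem 1.** *Assume (A1), (A2), $D\ge M^b$ and $P\le D^{2-1/\theta}$. Fix $U>\theta$ and $\gamma\ge1/\theta$, and run the dynamics (1) with $\beta=\gamma\log D$. For every $\varepsilon>0$ there is $k$ such that, for any times $t=t(M)$ with $D^k\le t\le D^{O(1)}$, w.h.p.*
$$Q(U)-\varepsilon\le q(x_t)\le Q(U^-)+\varepsilon,$$
*and only $o(M)$ modules are wrong.*

The constant $k$ does not depend on the exponent in the upper limit on $t$. By right-continuity, thresholds just above $\theta$ give qualities arbitrarily close to $Q(\theta)$.

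*Proof.* Choose $\theta<u'<u<U$ with $Q(u')<Q(U^-)+\varepsilon/3$. Take $K$ from Lemma 2, applied with $\varepsilon/3$. The first two steps show that free nodes are rarely active. The last two show that self-supporting sets become correct.

*Step 1: removing the competition within modules.* Define a process $\Lambda_t$ on sets of free nodes, driven by the same clocks as $x_t$. When $v$ is updated, each of its free nodes $(v,a)$ is included independently, with odds $\exp\{\beta(\hat h_v(a)-U)\}$. Here $\hat h$ is the field produced by $\Lambda_t$ together with all the held nodes.

The two processes can be coupled so that the free nodes active in $x_t$ always belong to $\Lambda_t$, whatever $\Lambda_0$ is. Indeed, if this inclusion holds before an update, then $h\le\hat h$. The law (1) is that of independent trials with odds $\exp\{\beta(h_v(a)-U)\}$, conditioned on at most one success. This event is decreasing, so by Harris's inequality the conditioned law is stochastically smaller than the unconditioned one. Raising $h$ to $\hat h$ increases it further. The update can thus be coupled so as to preserve the inclusion.

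*Step 2: metastability.* An update of $v$ in $\Lambda_t$ amounts to at most $D$ successive single-node heat-bath updates for the weight $\omega=\omega_0^{\gamma/\alpha}$. This weight factorizes over the maximal clusters of a configuration.

Let $\Omega$ be the family of configurations whose maximal clusters all have fewer than $r$ nodes. Let $\hat\pi$ be the probability on $\Omega$ proportional to $\omega$. Start $\Lambda_0$ from $\hat\pi$, and compare $\Lambda_t$ with the process that refuses every single-node move leaving $\Omega$. The latter process has law $\hat\pi$ at all times, and the two agree until the first refusal.

A refusal at node $i=(v,a)$ occurs when adding $i$ would create a maximal cluster $\Gamma\ni i$ with $|\Gamma|\ge r$. Such a cluster has at most $\Delta r+1$ nodes and lies within distance $r$ of $v$. Deleting it leaves a configuration of $\Omega$. The probability of a refusal in one update of $i$ is thus at most
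$$\sum_{\Lambda\in\Omega:\ \Lambda\cup\{i\}\notin\Omega}\hat\pi(\Lambda)\frac{\omega(\Lambda\cup\{i\})}{\omega(\Lambda)}\le\sum_{\Gamma}\omega(\Gamma),$$
where the last sum runs over those clusters. Likewise, the $\hat\pi$-probability that $v$ is occupied is at most the total weight of the clusters of fewer than $r$ nodes that occupy $v$.

In both bounds $\omega$ may be replaced by $\omega_0$. If the sum of the $\omega_0$ is at most one, then $\omega\le\omega_0$ term by term, and otherwise the bound is trivial.

Average over the patterns $p\ge2$ and apply Lemma 3. For each $v$,
$$\Pr(\text{a free node of }v\text{ is active in }x_t)\le 2D^{-\kappa}+2tMD^{1-\kappa r}. \tag{7}$$
Since $tM\le D^{O(1)}$, the right-hand side tends to zero for a sufficiently large fixed $r$. By Markov's inequality, w.h.p. only $o(M)$ modules are wrong or active outside $K$. This proves the upper bound on the quality and the claim about wrong modules.

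*Step 3: approximate detailed balance.* Fix the stored patterns. Let $\mu_t$ be the law of $x_t$, let $\mathcal P_v$ be the update kernel of $v$, and let $H(\mu)=\mathrm{KL}(\mu\|\pi)$. Write $\|\cdot\|$ for total variation distance.

The chain rule gives $H(\mu)-H(\mu\mathcal P_v)=\mathrm{KL}(\mu\|\mu\mathcal P_v)$. By convexity of $H$ and Pinsker's inequality,
$$\frac{d}{dt}H(\mu_t)\le-2\sum_v\|\mu_t-\mu_t\mathcal P_v\|^2.$$
Moreover
$$H(\mu_0)\le M\log(D+1)+\beta(P|E|+UM)\le D^{O(1)}.$$
Hence some $t'\in[t,t+t^{1/3}]$ satisfies $\|\mu_{t'}-\mu_{t'}\mathcal P_v\|^2\le H(\mu_0)\,t^{-1/3}$ for all $v$.

The numbers of updates by the times $t$ and $t'$ are Poisson variables whose laws are within total variation distance $(t'-t)\sqrt{M/t}$. Therefore $\|\mu_t-\mu_{t'}\|\le\sqrt M\,t^{-1/6}$. It follows that
$$\epsilon_t:=\max_v\|\mu_t-\mu_t\mathcal P_v\|\le D^{k_0}t^{-1/6}, \tag{8}$$
where the constant $k_0$ does not depend on $t$.

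*Step 4: retrieval.* By (A2), one can fix $n$ so that w.h.p. a fraction at least $Q(U)-\varepsilon/2$ of $S$ is cued or lies in a set of at most $n$ modules that is self-supporting at level $U$.

Let $A$ be such a set. For $B\subset A$, let $\mathcal X_B$ be the event that $B$ is quiescent and $A\setminus B$ is correct. Take $v\in B$, and let $d$ be the number of its neighbours in $C\cup(A\setminus B)$. On $\mathcal X_B$ one has $h_v(\xi_v)\ge d$. Therefore
$$\mu_t\mathcal P_v(\mathcal X_B)\le D^{\gamma(U-d)}\,\mu_t\mathcal P_v(\mathcal X_{B\setminus\{v\}}),$$
and so
$$\mu_t(\mathcal X_B)\le D^{\gamma(U-d)}\mu_t(\mathcal X_{B\setminus\{v\}})+2D^{\gamma U}\epsilon_t .$$

Remove the modules of $B$ one at a time. The successive values of $d$ add up to $e(B|C\cup(A\setminus B))$, whence
$$\mu_t(\mathcal X_B)\le D^{-\gamma[e(B|C\cup(A\setminus B))-U|B|]}+2nD^{\gamma Un}\epsilon_t .$$
For $B\ne\emptyset$, the bracket is positive by (2). It is at least the smallest positive value of $j-Ui$ over integers $j$ and $1\le i\le n$. By (8), the second term vanishes if $t\ge D^k$ with $k>6(k_0+\gamma Un)$.

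By (7), $A$ contains a wrong module with probability $o(1)$. Thus all of $A$ is correct with probability $1-o(1)$, uniformly in $A$. Markov's inequality gives the lower bound. ∎

### 3.3 Activity isles. The limit for a partial view

A *procedure* is any rule, possibly randomized, that computes a state from $G$, the tables and the cue.

A procedure has a *partial view* if the value given to $v$ depends only on $G$ and on the cue and tables within a set $X_v\ni v$. The sets $X_v$ are determined by $G$, and $|X_v|=o(M)$ for all but $o(M)$ modules. No limit is placed on computation.

On the Bernoulli graph with $s>1$, this class contains every synchronous dynamics run for $(1-\varepsilon)\log M/\log s$ steps. The signals exchanged along the channels, and any modulation of thresholds, may be arbitrary.

**Theorem 2.** *Assume (A1)–(A3), $D\ge M^b$ and $P=\lfloor D^{2-1/\theta}\rfloor$. Every procedure with a partial view has*
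$$\limsup\mathbb E\,q\le Q(\theta^-).$$
*For every $\varepsilon>0$, some procedure whose views have bounded radius has $\liminf\mathbb E\,q\ge Q(\theta)-\varepsilon$, with $o(M)$ wrong modules on average.*

The tables of different channels are dependent, because a pattern extends over many channels. A procedure might try to exploit this by reconstructing the other patterns and subtracting them. The isles prevent it from gaining much, since the two-module isles of the other patterns supply independent noise to every channel.

**Lemma 4.** *Under the hypotheses of Theorem 2, let $1<u<\theta$. Let $X\subset V$ and $C\subset K\subset S$ be determined by $(G,S,C)$, and put $R=(X\cap S)\setminus K$. Suppose that $e(A|K)\le u|A|$ for all $A\subset R$. Then, uniformly in $X$, $K$ and $v\in R$, any guess of $\xi_v$ based on the cue and the tables within $X$ is right with probability $o(1)$.*

*Proof.* Reveal all the foregrounds and the restriction of $\xi$ to $K$. Reveal also all features of the patterns $p\ge2$, except those in two-module isles. This can only help the guess.

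Let $n_\sigma$ be the number of patterns $p\ge2$ in which channel $\sigma$ is an isle. By (A3) and Chernoff's bound, w.h.p. $n_\sigma\ge D^{2-\alpha-o(1)}$ for all $\sigma$. Condition on foregrounds for which this holds.

Consider a channel $\sigma$ counted by $e(R|K)$. The unrevealed part of its table is equivalent to a randomly ordered list, made of the pair $\xi_\sigma$ and of $n_\sigma$ independent uniform pairs. The other tables within $X$ are independent of these lists and of $\xi_R$. Define
$$\psi_\sigma(a,a')=\frac{D^2}{n_\sigma+1}\,\#\{\text{occurrences of }(a,a')\text{ in the list}\}.$$
This is the likelihood of the list given $\xi_\sigma=(a,a')$, relative to that of a uniform list. The posterior law of $\xi_R$ is therefore proportional to $\prod_\sigma\psi_\sigma(x_\sigma)$, with $x=\xi$ on $K$. Given $\xi$, the lists are independent, and
$$\mathbb E\,\psi_\sigma(\xi_\sigma)\le D^{\alpha+o(1)},\qquad \mathbb E\,\psi_\sigma(x_\sigma)\le1\quad\text{if }x_\sigma\ne\xi_\sigma. \tag{9}$$

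Draw $x$ from the posterior. For a connected set $A\subset R$ containing $v$, let $\mathcal E_A$ be the event that $A$ is the component of $v$ in $\{w\in R:x_w=\xi_w\}$.

Let $L_A(x)$ be the product of the factors $\psi_\sigma(x_\sigma)$ whose channels touch $A$. Let $\langle\cdot\rangle_A$ be the posterior average given the remaining lists only. The posterior probability of $\mathcal E_A$ is then
$$\frac{\langle\mathbf 1_{\mathcal E_A}L_A\rangle_A}{\langle L_A\rangle_A}.$$

Under $\langle\cdot\rangle_A$, the restriction $x_A$ is uniform. On $\mathcal E_A$, exactly $e(A|K)$ of the factors of $L_A$ have $x_\sigma=\xi_\sigma$. By (9), the numerator has expectation at most
$$D^{-|A|+(\alpha+o(1))e(A|K)}\le D^{-2\eta|A|},\qquad \eta=(1-\alpha u)/3>0.$$

The denominator is the conditional density of the lists touching $A$, given the other lists, relative to uniform lists. Under the law that it defines, a density is below $z$ with probability at most $z$. This is a local form of the planting argument of Achlioptas and Coja-Oghlan (2008). Taking $z=D^{-\eta|A|}$ gives $\Pr(\mathcal E_A)\le2D^{-\eta|A|}$, and so
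$$\Pr(x_v=\xi_v)\le2\sum_{n\ge1}(3\Delta D^{-\eta})^n=o(1).$$

Finally, let $\phi$ be the posterior law of $\xi_v$. Any guess is right with probability at most
$$\mathbb E\max_a\phi(a)\le\Big(\mathbb E\sum_a\phi(a)^2\Big)^{1/2}=\Pr(x_v=\xi_v)^{1/2}.\qquad∎$$

*Proof of Theorem 2.* Take $1<u'<u<\theta$, and $K$ from Lemma 2. Lemma 4 applies to every $v\in S\setminus K$ with $|X_v|\le\delta M$. Hence $\limsup\mathbb E\,q\le Q(u')+\varepsilon$. Let $u'\uparrow\theta$ and $\varepsilon\downarrow0$.

For the second claim, fix $U>\theta$ and $n$. A non-cued module $v$ searches for an assignment of features to a connected set $A\ni v$ of at most $n$ non-cued modules. It requires that, in the state made of this assignment and the cue, each non-empty $B\subset A$ touches more than $U|B|$ bound channels. It adopts its feature in any such assignment, and stays quiescent if there is none.

The search succeeds if $v$ lies in a self-supporting set of level $U$ and size at most $n$. Suppose the adopted feature is wrong. Then the component of $v$ among the wrong modules of the assignment gives a cluster with $\omega_0>1$, for the choice $K=S$. By Lemma 3 this has probability $o(1)$. It remains to take $U$ close to $\theta$ and $n$ large. ∎

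### 3.4 Unrestricted read-out

**Theorem 3.** *Under the hypotheses of Theorem 2, every procedure has*
$$\limsup\mathbb E\,q\le Q^*(\theta^-).$$
*For every $\varepsilon>0$, some procedure has $\liminf\mathbb E\,q\ge Q^*(\theta)-\varepsilon$, with at most $\varepsilon M$ wrong modules on average for large $M$.*

*Proof.* Let $1<u<\theta$, and let $K$ consist of the cue and a maximizer of $e(A|C)-u|A|$. Then $e(A|K)\le u|A|$ for all $A\subset S\setminus K$, so Lemma 4 applies with $X=V$. By (5), $\limsup\mathbb E\,q\le Q^*(u^-)$. Let $u\uparrow\theta$.

The procedure of the second claim is constructed in Appendix B. ∎

### 3.5 Poisson connectivity

In the Poisson case, the fraction of the foreground that lies in non-cued isles is the root $f\in(0,1)$ of
$$f=(1-\varrho)\exp\{-c(1-f)\}.$$

**Proposition.** *In the Poisson case with $c>0$, the following hold.*

1. *$Q$ is discontinuous at every rational $u>1$.*
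2. *As $u\downarrow1$, both $Q(u)$ and $Q^*(u)$ tend to $(1-f)(1-cf)$.*
3. *If $c(1-\varrho)\Pr(\mathrm{Poi}(c\varrho)<u)<1$ and $Q$ is continuous at $u$, then $Q(u)=Q^*(u)$.*
4. *Let $c\to\infty$ with $\varrho$ fixed and $u=\lambda c$, $\lambda>0$. Then $Q(u)\to1$ if $\lambda<\varrho$, and $Q(u)\to\varrho$ if $\lambda>\varrho$. For $Q^*$ the same transition occurs at $\lambda=(1+\varrho)/2$.*

*Proof.* (1) Choose $n$ such that $nu$ is an integer. Consider a component formed by a non-cued path $v_1,\dots,v_n$ and by cued leaves. Attach $\lfloor u\rfloor$ leaves to $v_1$, and $\lfloor iu\rfloor-\lfloor(i-1)u\rfloor-1$ leaves to $v_i$ for $i\ge2$.

Assign each leaf channel to its end on the path. Split the channel $v_iv_{i+1}$ by giving the fractional part of $iu$ to $v_i$ and the rest to $v_{i+1}$. Every $v_i$ then receives exactly $u$. So each subset $B$ of the path touches at least $u|B|$ channels and has $e(B|C)\le u|B|$.

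The path therefore lies in $\mathcal K_{u'}$ for every $u'<u$, and is disjoint from $\mathcal K_u$. The root lies on such a path with positive probability.

(2) Call a branch at the root *cued* if it contains a cued vertex. The number of cued branches is Poisson with mean $c(1-f)$.

If a non-cued root has two cued branches, it lies on a path of $j$ non-cued vertices that joins two cued ones. This path is self-supporting for $u<1+1/j$.

Conversely, each member of a self-supporting set $A$, of any size, has two neighbours in $A\cup C$. For every fixed $r$ and large $M$, it therefore has two branches that meet the cue or reach depth $r$. An infinite branch of $\mathbb T$ is almost surely cued. By Lemma 1 and (5), both limits equal
$$1-(1-\varrho)\big(1+c(1-f)\big)\exp\{-c(1-f)\}=(1-f)(1-cf).$$

(3) Let $Y_r^+$ be the iterates of (3) started from $1$, coupled with $Y_r$ on the same tree. Restrict a self-supporting set to the interior of a ball, and treat the boundary of the ball as cued. The restricted set is still self-supporting. Hence, for every $r$,
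$$Q^*(u)\le\varrho+(1-\varrho)\Pr\Big(\sum_iY_r^{+(i)}>u\Big).$$

The two iterates agree at a vertex that is cued or has at least $u$ cued children. Cued and non-cued children form independent Poisson families. So, for $r\ge1$,
$$\mathbb E(Y^+_{r+1}-Y_{r+1})\le c(1-\varrho)\Pr(\mathrm{Poi}(c\varrho)<u)\;\mathbb E(Y_r^+-Y_r).$$
Thus $Y_r^+\downarrow Y$. Since $Y$ is non-increasing in $u$,
$$Q^*(u)\le\varrho+(1-\varrho)\Pr\Big(\sum_iY^{(i)}\ge u\Big)\le Q(u^-).$$

(4) If $\lambda<\varrho$, a vertex has more than $u$ cued neighbours with probability tending to one.

If $\varrho<\varrho'<\lambda$, then for large $c$
$$\varrho+\Pr(\mathrm{Poi}(c\varrho')>u-1)\le\varrho'.$$
Induction in (3) gives $\Pr(Y>0)\le\varrho'$, and (4) gives $Q(u)\to\varrho$.

For $Q^*$, let $b_v$ and $d_v$ be the numbers of cued and non-cued foreground neighbours of $v$. Then
$$e(A|C)\le\sum_{v\in A}(b_v+d_v/2),$$
with equality for $A=S\setminus C$. In the limit, the summands have mean $c(1+\varrho)/2$ and variance $O(c)$. Consequently
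$$\Psi(\lambda c)/c\to(1-\varrho)\big((1+\varrho)/2-\lambda\big)^+ .$$
The slopes of convex functions converge wherever the limit is differentiable, which proves the claim. ∎

## 4 Discussion

When $D^{2-1/\theta}$ patterns are stored, choosing a feature requires $\log D$ units of information, while a Hebbian association supplies about $(\log D)/\theta$. Theorems 1 to 3 show that this balance, applied to groups of modules, decides what can be retrieved. The usual stochastic attractor rule finds the bounded groups for which the balance is positive. It needs only weak noise and a threshold slightly above $\theta$.

Under heavy feature sharing, the bound $1-f$ cannot be approached. At any load exponent above one, the ceiling is $(1-f)(1-cf)$, because a module that is linked to the cue through a single branch remains ambiguous. For the values $c=3.2$ and $\varrho=0.05$ used by Fulvi Mari (2004), the ceiling falls from about $0.955$ to about $0.819$. As the load grows, the quality decreases further through a dense set of jumps.

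Under the condition in part 3 of the Proposition, the dynamics is asymptotically as good as any procedure. It is not so in general. For large $c$, it retrieves nearly the whole pattern up to $\theta\approx\varrho c$, whereas the tables determine the pattern up to $\theta\approx(1+\varrho)c/2$. Between these loads the memory is present in the synapses, but neither the dynamics of Theorem 1 nor any procedure with a partial view recalls it. No claim is made about other polynomial-time algorithms in this range.

The results concern modules reduced to their attractors, and a cue that stays on. They locate capacity at the level of exponents, and at a jump of $Q$ or $Q^*$ they give only the two one-sided bounds. The exponent $k$ of the retrieval time has not been optimized, and may be large. It would be of interest to know how much an oscillating threshold can shorten this time, and whether topographic connections can close the gap between $Q$ and $Q^*$.

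## Appendix A. The barrier

This Appendix proves Lemma 2. Let $K_r$ consist of the cue and of the modules $v$ that belong to a self-supporting set of level $u'$ lying within foreground distance $r$ of $v$. By (A2), $|K_r|\le(Q(u')+o(1))|S|$ w.h.p.

Put $\eta=(u-u')/6$. Using (A1), choose constants in the following order.

- Take $\delta\le\varepsilon\tau/2$ such that every set $A$ of at most $2\delta M$ modules spans at most $(1+\eta)|A|$ channels.
- Take $\Delta_0$ such that the modules of degree above $\Delta_0$ touch at most $\eta\delta M$ channels.
- Put $L=1+\Delta_0/\eta$.

Call a connected set $B\subset S\setminus K_r$ *exceptional* if $|B|\le L$ and $e(B|K_r)>u'|B|$. On $\mathbb T$, the sets $K_r$ increase to $\mathcal K_{u'}$, and only finitely many connected sets of size at most $L$ contain the root. By Lemma 1, the probability that the root lies in an exceptional set tends to zero as $r\to\infty$. This event depends on a ball of finite radius. By (A2) and (A1), one can therefore fix $r$ such that w.h.p. the exceptional sets together touch at most $\eta\delta M$ channels.

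Now let $A\subset S\setminus K_r$ satisfy $\delta M\le|A|\le2\delta M$. Delete channels spanned by $A$ in three stages.

1. Reduce $A$ to a forest. A component of $j$ modules that contains a cycle needs at most $\eta j+1$ deletions, and $j$ is at least the girth. So at most $2\eta|A|$ channels are deleted.
2. Delete the channels that touch a module of degree above $\Delta_0$. There are at most $\eta|A|$ of them.
3. Root each tree. While a tree has more than $L$ vertices, cut off a deepest subtree with at least $1/\eta$ vertices. This subtree has at most $L$ vertices, and at most $\eta|A|$ cuts are made.

The set $A$ is now divided into connected parts $A_i$ of size at most $L$. The exceptional parts contribute at most $\eta|A|$ to $\sum_ie(A_i|K_r)$. Hence
$$e(A|K_r)\le\sum_ie(A_i|K_r)+4\eta|A|\le(u'+5\eta)|A|<u|A|. \tag{10}$$

The proof ends with an intermediate-size argument in the manner of Aizenman and Lebowitz (1988). Start from $K=K_r$, and keep adding to $K$ any set that violates (6). The union $A$ of the added sets, if non-empty, satisfies $e(A|K_r)>u|A|$. Its size grows by at most $\delta M$ at each step, so by (10) it never reaches $\delta M$. The process thus stops at a set $K$ that satisfies (6) and has $|K|\le|K_r|+\delta M$. ∎

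## Appendix B. An optimal read-out

This Appendix proves the second claim of Theorem 3. Fix $\varepsilon>0$, and $u>\theta$ with $Q^*(u)>Q^*(\theta)-\varepsilon$. Let $L$ be a constant, chosen below. Call a state that agrees with the cue *admissible* if:

1. every set $B$ of active non-cued modules touches at least $u|B|$ bound channels;
2. all but at most $\varepsilon M$ active modules are joined to the cue by a path of at most $L$ bound channels.

The cue alone is admissible. The procedure returns an admissible state with the largest number of active modules.

**A large admissible state exists.** Form $C'$ by dropping each module of $C$ independently with a small probability $\zeta$. Let $A'$ be the smallest maximizer of $e(A|C')-u|A|$ over $A\subset S\setminus C'$. Consider the state equal to $\xi$ on $A'\cup C$ and quiescent elsewhere. It satisfies condition 1, by Lemma 1.

Let $T$ be the number of channels touching $C\setminus C'$. Then $A'\setminus C$ comes within $2T$ of the maximum for the cue $C$. By (A1) and (5), for small $\zeta$ one has w.h.p.
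$$|A'\cup C|\ge(Q^*(\theta)-2\varepsilon)|S|.$$

Since $u>1$, every component of $A'$ is adjacent to $C'$ or contains a cycle. Once the girth exceeds $L$, each $v\in A'$ therefore has, within distance $L$ in $A'\cup C'$, either a module of $C'$ or $L$ modules of $A'$.

Given $C'$, the other modules of $S$ belong to $C$ independently, each with probability at least $\zeta\varrho$. Choose $L$ with $(1-\zeta\varrho)^L\le\varepsilon^2$. By Markov's inequality, condition 2 holds with probability at least $1-\varepsilon$.

**Every admissible state has few wrong modules.** Let $x$ be any state, and $W$ its set of wrong modules. Label each bound channel touching $W$ by a pattern that contains its pair of features. The label cannot be $1$.

Call *piece* a connected component of the channels with a common label. Write $|\Pi|$ for the number of modules of a piece $\Pi$. Then w.h.p., simultaneously for all states and labellings,
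$$\sum_\Pi(|\Pi|-2+\alpha)\le|W|+o(M). \tag{11}$$

To prove (11), condition on $\xi$ and the foregrounds, and take a union bound.

- The wrong and correct modules, the labelled channels and their division into pieces can be chosen in at most $3^M2^{|E|}\Delta^{2|E|}=D^{o(M)}$ ways. This is because the division is fixed by the way channels are grouped at each module.
- The wrong features can be chosen in at most $D^{|W|}$ ways.
- Each piece has at most $D^{2-\alpha}$ possible labels.
- Pieces with the same label share no module. So the patterns agree with $x$ on all their pieces with probability at most $D^{-\sum|\Pi|}$.

An excess of $\eta M$ in (11) thus has probability at most $D^{-\eta M+o(M)}$, for every $\eta>0$.

Now let $x$ be admissible. A piece that is a tree with $j$ channels contributes $j-1+\alpha\ge\alpha j$ to (11). The pieces that contain a cycle number $o(M)$, because the girth diverges. Introduce the following quantities:

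- $e_0$, the number of channels in tree pieces;
- $Z$, the set of wrong modules that lie in no cyclic piece;
- $I$, the number of correct modules that lie in some cyclic piece.

Then (11) gives
$$\alpha e_0+(|W|-|Z|)+I\le|W|+o(M).$$
All bound channels touching $Z$ belong to tree pieces, so $e_0\ge u|Z|$ by condition 1. Since $\alpha u>1$, it follows that $|Z|$, $e_0$ and $I$ are all $o(M)$.

A path of bound channels from a wrong module to the cue contains a channel between a wrong module and a correct one. Either this channel is counted by $e_0$, or its correct end is counted by $I$. So the wrong modules joined to the cue as in condition 2 lie within distance $L$ of a set of $o(M)$ modules. By (A1) there are $o(M)$ of them, and hence $|W|\le\varepsilon M+o(M)$.

The returned state therefore has expected quality at least $Q^*(\theta)-O(\varepsilon)$, with $O(\varepsilon M)$ wrong modules on average. Rescaling $\varepsilon$ completes the proof. ∎
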